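\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{op}{Open Problem}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{obs}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\nxt}{\mathrm{next}}

\title{The Power of Parameter Setting in Principles and Parameters Grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We ask what the two classical parameter-setting procedures can learn when the
  principles and parameters may be chosen freely. For the triggering algorithm
  of Gibson and Wexler the answer is exact. Under a mild variety condition on
  the text, a family of languages is efficiently learnable by triggering on some
  principled parametric context-free grammar if and only if it is efficiently
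  learnable from context-free statistical queries. When wrong languages are
  noticeably wrong, the grammar can be built so that triggering converges in
  polynomial time from every initial setting. For Yang's reward--penalty learner
  the answer is the opposite. Whatever the grammar, the number of parameters and
  the text, it is at most polynomially faster than guessing settings at random.
  It therefore needs $K^{\Omega(1)}$ sentences on every class of $K$ languages.
  All the results are unconditional.
\end{abstract}
\newpage

\section{Introduction}

The Principles and Parameters framework promises that, given the right innate
grammar, a very simple procedure suffices to acquire a language. Two procedures
have dominated the discussion. The {\it triggering} learner \cite{gw} remembers
only its current parameter setting, and tries changing one parameter when it
fails to parse a sentence. The {\it variational} learner \cite{yang} keeps a
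probability for each parameter, and rewards or penalizes the values it has just
used.

Andreas \cite{andreas} formalized the innate grammar as a principled parametric
context-free grammar (PPCFG), and gave hardness results for learning arbitrary
PPCFGs. As his conclusion notes, this leaves the promise intact, since the theory
needs only one learnable grammar. The same reply is available whenever a
procedure fails on a particular parameter space: perhaps the parameters were
badly chosen. To assess the promise we have to quantify over the choice. For
which classes of languages is there {\it some} PPCFG on which the procedure
succeeds quickly?

We answer this question for both procedures. Triggering can do everything that a
polynomial-time algorithm can do by estimating the frequencies of context-free
patterns and their differences, and nothing more (Theorems \ref{universal} and
\ref{equiv}). So its lack of memory, its greediness and its restriction to one
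parameter at a time cost only a polynomial factor, and its local maxima can be
removed by changing the parameters. What it cannot overcome is a statistical
obstacle, which already arises for an easily learned class of finite languages
(Theorem \ref{parity}).

The reward--penalty learner cannot be helped by any choice of parameters. If a
fraction $\mu$ of the settings is correct, the probability that it even tries one
of them in $T$ steps is at most $4T^3\mu^{1/256}$ (Theorem \ref{variational}).
This remains true if a teacher who sees the learner's state hands out the rewards
and penalties.

We first fix definitions and review earlier work. We then show how to compile a
program into a PPCFG so that triggering executes it, and finally prove the two
lower bounds.

\section{Background}

\subsection{Definitions}

\subsubsection{Grammars and texts}

Fix a finite alphabet $\Sigma$. We use the binary form of the model in
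\cite{andreas}.

\begin{defn}
  A {\bf PPCFG} $\Gamma$ with $N$ parameters consists of a start symbol, a set of
  fixed context-free productions, and $N$ ordered pairs of productions. A {\bf
  setting} $p \in \{0,1\}^N$ selects one production from each pair. These and the
  fixed productions form a context-free grammar (CFG) $\Gamma_p$. We write
  $\Lambda(\Gamma)$ for the set of all languages $L(\Gamma_p)$.
\end{defn}

As in \cite{andreas}, right sides may be empty and the two members of a pair may
have different left sides. There a fixed production is written as a pair of
duplicates. Counting such pairs as parameters would only slow triggering by a
polynomial factor.

\begin{defn}
  A {\bf source} is a probability distribution $P$ on $\Sigma^*$. Its language
  $L(P)$ is its support, and its text is a sequence of independent samples. For
  $j \in \{0,1,2,3\}$ let $K_j$ be the set of strings of length $j$ modulo 4. The
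  source is {\bf $\eta$-varied} if $P(K_j) \geq \eta$ for every $j$.
\end{defn}

Length is only a convenience. Any partition of $\Sigma^*$ into four sets
recognized by small finite automata would serve, and we return to this in Section
\ref{sec:universal}.

\subsubsection{Parameter-setting procedures}

\begin{defn}[\cite{gw}]
  The {\bf triggering learning algorithm} (TLA) holds a setting $p$. On a
  sentence $s \in L(\Gamma_p)$ it does nothing. Otherwise it flips a uniformly
  random parameter to obtain $p'$, and adopts $p'$ if and only if $s \in
  L(\Gamma_{p'})$. It {\bf identifies} $P$ when it reaches a setting whose
  language is $L(P)$, after which it never moves.
\end{defn}

As Niyogi and Berwick \cite{nb} observed, the TLA is a Markov chain. It moves
from $p$ to an adjacent setting $p'$ with probability
\begin{equation}
  \label{rate}
  \frac{1}{N}\, P\big(L(\Gamma_{p'}) \setminus L(\Gamma_p)\big).
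\end{equation}

\begin{defn}[\cite{yang}]
  The {\bf reward--penalty learner} (Yang's naive parameter learner) with rate
  $\gamma \in (0,1/2)$ holds weights $w \in [0,1]^N$, initially all $1/2$. For
  each sentence it draws a setting $p$ with independent coordinates, where
  $\Pr[p_i=1]=w_i$. If $\Gamma_p$ generates the sentence, it replaces $w$ by
  $(1-\gamma)w+\gamma p$ (a reward). Otherwise it replaces $w$ by
  $(1-\gamma)w+\gamma(\mathbf{1}-p)$ (a penalty).
\end{defn}

Both definitions make sense for an arbitrary assignment of languages to settings,
and our lower bounds hold in that generality.

\subsubsection{Identification from statistics}

\begin{defn}
  A {\bf statistical learner} with tolerance $\tau$ is a randomized algorithm
  that sees no sentences. It may submit CFGs for two languages $X$ and $Y$, and
  it then receives a number within $\tau$ of $P(X \setminus Y)$. It {\bf
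  identifies $P$ with probability $\alpha$} if, however the permitted answers are
  chosen, it outputs a CFG for $L(P)$ with probability at least $\alpha$.
\end{defn}

This is Kearns's statistical query model \cite{kearns}, in its form for unlabeled
data \cite{fgrvx}, with the queries described by grammars.

\subsection{Hardness of parameter setting}

Gibson and Wexler \cite{gw} found that even a three-parameter word-order system
has {\it local maxima}, settings from which the TLA cannot reach the target.
Niyogi and Berwick \cite{nb} studied such traps and convergence times through the
chain (\ref{rate}), and Frank and Kapur \cite{fk} examined which notions of
trigger ensure convergence. Other accounts give the learner more machinery, such
as ordered cues \cite{dk} or a parser that detects unambiguous evidence
\cite{fodor}.

Straus \cite{straus} analyzed the convergence of variational learning. Sakas,
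Yang and Berwick \cite{syb} argue from simulations that parameter setting is
feasible in a realistic syntactic domain, while Nazarov and Jarosz \cite{nj}
report that the naive parameter learner does poorly on stress systems. In all of
this work the parameter space is given. We know of no earlier result that
determines what either procedure can do with the best space.

\subsection{Universality of simple learners}

The closest precedents for our positive result lie outside linguistics. Feldman
\cite{feldman} showed that Valiant's model of evolution, with a suitable
representation, captures learning by correlational statistical queries. Abbe and
Sandon \cite{as} proved a universality theorem for stochastic gradient descent on
suitably designed networks. We borrow from them the idea of storing a computation
in the hypothesis. In our setting the mutation rule is fixed, every move must be
caused by a parsing failure that the move repairs, and we want convergence from
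all initial states.

\section{Programmable Parametric Grammars}

\subsection{Motivation}

Two features of (\ref{rate}) drive the construction. First, a move to a larger
language cannot be directly undone, so inclusions act as ratchets. Second, a move
from a large language to a small one is possible, provided the small one contains
something new. Hence the learner can go from $K_0$ to $K_0 \cup K_1$, then to
$K_2$, and then to another setting with language $K_0$, having made one
irreversible step of a computation. If two enlargements compete, the winner
carries information about $P$.

The difficulty is that all $2^N$ settings exist. We can block an unwanted move by
giving its destination the empty language, but a learner that starts amid blocked
settings is stuck. We use Hamming codes to place a useful setting next to every
setting without creating unwanted moves.

\subsection{Construction}

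We begin by showing that the principles can compute any efficient function of the
parameters. The device is the one behind the {\sf P}-completeness of context-free
emptiness \cite{jl}.

\begin{prop}
  \label{compile}
  Let $C$ be a Boolean circuit that maps each $p \in \{0,1\}^N$ to a CFG $C(p)$.
  Suppose the nonterminals and start symbol are fixed, right sides have length at
  most two, and $C$ has one output bit for each possible production. Then a PPCFG
  $\Gamma$ with $N$ parameters and $L(\Gamma_p) = L(C(p))$ for all $p$ can be
  built from $C$ in polynomial time.
\end{prop}

\begin{proof}
  Push negations to the inputs, at most doubling the circuit. Introduce a new
  nonterminal for each literal and each gate. Parameter $i$ chooses which of the
  two literals of $p_i$ rewrites to the empty string. An AND gate $g$ with inputs
  $g_1,g_2$ has the fixed production $g \rightarrow g_1g_2$. An OR gate has $g
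  \rightarrow g_1$ and $g \rightarrow g_2$. By induction, a true gate derives
  exactly the empty string and a false gate derives no terminal string. For each
  possible production $A \rightarrow \omega$, with output gate $g$, add the fixed
  production $A \rightarrow g\,\omega$.
\end{proof}

Any CFG can be given short right sides in polynomial time. So from now on it is
enough to say how a CFG is computed from a setting in polynomial time.

\begin{defn}
  A {\bf test} is a triple $(B,U_0,U_1)$ of context-free languages with $B
  \subseteq U_0 \cap U_1$, such that each of the three sets
  \[ B, \qquad U_0 \setminus B, \qquad \Sigma^* \setminus (U_0 \cup U_1) \]
  contains one of $K_0,\dots,K_3$. Its {\bf outcome} on a varied source $P$ is a
  random bit, equal to $b$ with probability proportional to $P(U_b \setminus B)$.
\end{defn}

\begin{defn}
  A {\bf machine} assigns to every configuration $u \in \{0,1\}^r$ a test, two
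  configurations $\nxt_0(u)$ and $\nxt_1(u)$, and a {\bf displayed} context-free
  language, which may be empty. These data are computed by a circuit, with
  languages given as CFGs. In one step the machine draws a fresh outcome $b$ of
  its test and moves to $\nxt_b(u)$.
\end{defn}

We turn a machine into a PPCFG in three stages.

\paragraph{Changing one bit at a time.}
Let $M=2r+3$. A {\it vertex} is a string $z=(\phi,u,v) \in \{0,1\}^M$, made of a
three-bit phase $\phi$ and two configurations. Its successors are as follows.
\begin{itemize}
  \item In phase 000 there are two. Successor 0 changes the phase to 100, and
    successor 1 changes it to 010.
  \item In phase 100 let $b=0$, and in phase 010 let $b=1$. If $v \neq
    \nxt_b(u)$, flip the first bit of $v$ at which they differ. Otherwise change
    the phase to 110.
  \item In phase 110, if $u \neq v$, flip the first bit of $u$ at which they
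    differ. Otherwise change the phase to 111.
  \item The other phases change by $111 \to 101$, $101 \to 001$, $011 \to 001$
    and $001 \to 000$.
\end{itemize}
Every successor differs from its vertex in exactly one bit. From any vertex, the
next visit to phase 000 comes within $2r+6$ moves. Between two such visits, $u$
makes one step of the machine.

In phase 000, let $(B(z),U_0(z),U_1(z))$ be the test of $u$, and let $H(z)$ be
the language that $u$ displays. In the other phases, call the only successor
successor 0, and put $B(z)=K_0$, $U_0(z)=K_0 \cup K_1$ and $H(z)=\emptyset$.

\paragraph{Keeping vertices apart.}
Choose distinct vectors $e_1,\dots,e_M$ in $\mathbb{F}_2^{\lceil \lg M \rceil}$,
and give $z$ the {\it color}
\[ \chi(z) = \sum_{i\,:\,z_i=1} (1,e_i) \ \in\
   \mathbb{F}_2^{1+\lceil \lg M \rceil}. \]
Vertices at distance 1 or 3 have colors that differ in the first coordinate.
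Vertices at distance 2 have different colors because the $e_i$ are distinct. Thus
\begin{equation}
  \label{color}
  \text{distinct vertices of the same color are at distance at least 4.}
\end{equation}

A {\it control} is a pair $(j,c)$ of a role $j \in \{0,\dots,7\}$ and a color
$c$. A {\it state} is a triple $(j,c,z)$. We assign languages to states by the
following table.
\begin{center}
  \begin{tabular}{lll}
    name & state & language \\ \hline
    idle & $(j,\chi(z),z)$ with $j \leq 3$ & $K_j$ \\
    guess & $(4,\chi(z),z)$ & $H(z)$ \\
    departure & $(5,\chi(z),z)$ & $B(z)$ \\
    arrival & $(5,\chi(z),z')$ with $z'$ successor $b$ of $z$ & $U_b(z)$ \\
    blocked & any other & $\emptyset$
  \end{tabular}
\end{center}
By (\ref{color}), no state is listed twice. A CFG for the language of a state can
be computed in polynomial time by examining its vertex and the $M$ adjacent
vertices.

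\paragraph{Making the control binary.}
Regard the set $Q$ of controls as a vector space over $\mathbb{F}_2$. Our
parameters are the $M$ bits of $z$ and one bit $y_q$ for each nonzero $q \in Q$.
There are $N \leq 33M$ of them. The setting $(y,z)$ represents the state with
control $\sum_{q:y_q=1} q$ and vertex $z$, and it receives the language of that
state. Let $\Gamma$ be the PPCFG supplied by Proposition \ref{compile}.

Flipping $y_q$ adds $q$ to the control. So from any setting, each other control
is reached by exactly one flip. The TLA on $\Gamma$ therefore induces a Markov
chain on states that obeys (\ref{rate}), where two states are adjacent if they
differ only in the control or only in one bit of the vertex.

\subsection{Equivalence}

Fix an $\eta$-varied source $P$. We show that the TLA on $\Gamma$ runs the
machine. Note that the TLA never moves into a state with the empty language.

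\begin{prop}
  \label{faithful}
  From a state with a nonempty language, the vertex $z$ can change only by a move
  from the departure state of $z$ to the arrival state at a successor of $z$. In
  phase 000, given that such a move occurs at a particular step, the choice of
  successor is distributed as the outcome of the test.
\end{prop}

\begin{proof}
  Flipping a bit of the vertex in an idle or guess state gives a blocked state.
  Now fix a control $(5,c)$. The vertices at which it is not blocked form stars,
  each consisting of a center of color $c$ and its successors. By (\ref{color}),
  no vertex of one star is adjacent to a vertex of another. Two successors of the
  same center are at distance 2. Hence the only candidate moves are between a
  center $z$ and its successors. The move to successor $b$ has probability
  $P(U_b(z) \setminus B(z))/N$. The reverse move has probability zero, because
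  $B(z) \subseteq U_b(z)$.
\end{proof}

\begin{prop}
  \label{progress}
  If the language $L$ of the current state satisfies $P(L) \leq 1-\epsilon$, then
  the vertex changes within four steps with probability at least
  $\epsilon\eta^3/N^4$.
\end{prop}

\begin{proof}
  Let $z$ be the vertex, and choose $a$ with $K_a \subseteq B(z)$. Consider the
  following moves, skipping either of the first two if it is unnecessary.
  \begin{enumerate}
    \item Move to some idle state at $z$. This has probability $\sum_j P(K_j
      \setminus L)/N \geq \epsilon/N$.
    \item Move to an idle state at $z$ whose role is not $a$.
    \item Move to the departure state of $z$.
    \item Move to the arrival state at successor 0.
  \end{enumerate}
  In each of the last three moves, the new language contains a whole set $K_j$
  disjoint from the old language. Each therefore has probability at least
  $\eta/N$.
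\end{proof}

\begin{prop}
  \label{capture}
  Suppose $H(z)=L(P)$. From any state at $z$ with a nonempty language, the
  probability that the TLA ever leaves $z$ is at most $2/3$.
\end{prop}

\begin{proof}
  It can leave only from the departure state. At each step spent there, it moves
  to the guess state with probability $(1-P(B(z)))/N$, and it leaves $z$ with at
  most twice that probability. The guess state is absorbing.
\end{proof}

\section{Universality results for triggering}
\label{sec:universal}

We now program the machine to run a statistical learner. We assume that the
learner outputs a setting of a given PPCFG $\Delta$. This loses nothing, since by
Proposition \ref{compile} one PPCFG of polynomial size contains the languages of
all CFGs up to a given size.

Say that $P$ has {\bf margin $\epsilon$} in $\Delta$ if $L(P) \in
\Lambda(\Delta)$ and every other language in $\Lambda(\Delta)$ has probability at
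most $1-\epsilon$. A source with $L(P) \in \Lambda(\Delta)$ has a positive margin
exactly when no language of $\Delta$ properly contains $L(P)$. A learner that
starts at a proper superset makes no errors, so this condition is needed if every
start is to succeed.

\begin{thm}
  \label{universal}
  Let $A$ be a statistical learner with tolerance $\tau$, whose description
  length and running time are at most $t$, and which outputs settings of
  $\Delta$. Let $\eta,\delta \in (0,1)$, and put
  \[ \sigma = t+|\Delta|+1/\tau+1/\eta+\lg(1/\delta). \]
  In time $poly(\sigma)$ one can construct a PPCFG $\Gamma$ and a setting $p_0$
  such that the following hold for every $\eta$-varied source $P$ that $A$
  identifies with probability $\alpha>\delta$.
  \begin{enumerate}
    \item[(a)] From $p_0$, the TLA on $\Gamma$ identifies $P$ within
      $poly(\sigma)$ sentences with probability at least $\alpha-\delta$.
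    \item[(b)] If $P$ has margin $\epsilon>0$ in $\Delta$, then from every
      initial setting the TLA on $\Gamma$ identifies $P$ with probability 1. The
      expected number of sentences is at most
      $poly(\sigma)/(\epsilon(\alpha-\delta))$.
  \end{enumerate}
\end{thm}

\begin{proof}
  {\it Simulating $A$ by tests.} The test $(K_0,\ K_0 \cup K_1,\ K_0 \cup K_1)$
  is a fair coin. For context-free $X,Y$ and distinct indices $i,j$, choose a
  third index $a$ and put
  \[ B = K_a \cup (K_i \cap Y), \qquad U_0 = B \cup K_j, \qquad
     U_1 = B \cup (K_i \cap X). \]
  These languages have CFGs computable in polynomial time, and they all avoid the
  fourth set of the partition. They form a test whose odds in favor of outcome 1
  are
  \[ o_{ij}(X,Y) = \frac{P(K_i \cap (X \setminus Y))}{P(K_j)} \leq
     \frac{1}{\eta}. \]
  With indices taken modulo 4,
  \[ P(K_j) = \Big(1+\sum_{i \neq j} o_{ij}(\Sigma^*,\emptyset)\Big)^{-1}, \qquad
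     P(X \setminus Y) = \sum_i o_{i,i+1}(X,Y)\,P(K_{i+1}). \]
  Suppose each outcome probability is estimated to within $\zeta \leq \eta/4$.
  Then the odds are known to within $O(\zeta/\eta^2)$, and $P(X \setminus Y)$ to
  within $O(\zeta/\eta^3)$. By Hoeffding's inequality, $poly(\sigma)$ tests
  answer all of $A$'s queries to within $\tau$, except with probability
  $\delta/3$. The simulation thus outputs a correct setting of $\Delta$ with
  probability at least $\alpha-\delta/3$.

  {\it The machine.} A configuration consists of a step counter, a work space and
  an output register. A {\it round} starts in a fixed configuration $u_0$ and has
  a fixed length $R=poly(\sigma)$. It first runs the simulation, padded to a
  fixed number of steps, while displaying $\emptyset$. For its last $D$ steps,
  where $(2/3)^D \leq \delta/3$, it leaves the output register $p$ unchanged and
  displays $L(\Delta_p)$. Steps that need no test toss a coin and ignore it.

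  Whatever the other registers contain, each step increments the counter, except
  that a counter value of $R-1$ or more causes a reset to $u_0$. So every
  configuration, including a malformed one, leads to $u_0$ within $R$ steps.
  Every configuration displays either $\emptyset$ or a language of $\Delta$.

  Let $\Gamma$ be the grammar of this machine, and let $p_0$ represent an idle
  state at the vertex $(000,u_0,u_0)$. By Proposition \ref{faithful}, the
  vertices that the TLA visits follow a run of the machine for as long as they
  keep changing. A round takes at most $R(2r+6)$ changes of vertex.

  {\it Part (a).} Stop when the TLA identifies $P$, when the display steps begin
  with an incorrect output, or when the first round ends. By Proposition
  \ref{capture}, a correct output survives all $D$ display steps without
  identification with probability at most $\delta/3$. So the last two ways of
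  stopping have total probability at most $1-\alpha+2\delta/3$. Before we stop,
  the current language always avoids some $K_j$, and Proposition \ref{progress}
  applies with $\epsilon=\eta$. By a Chernoff bound we stop within $poly(\sigma)$
  sentences, except with probability $\delta/3$.

  {\it Part (b).} Every state whose language is not $L(P)$ now has a language of
  probability at most $1-\min(\epsilon,\eta)$. By Proposition \ref{progress},
  from any state the expected time until the TLA identifies $P$ or changes vertex
  is at most $poly(\sigma)/\epsilon$. After its first move its language is never
  empty, so Proposition \ref{faithful} applies from then on. Hence, from any
  state, it identifies $P$ or begins a fresh round within expected time
  $poly(\sigma)/\epsilon$. As in part (a), each fresh round ends in
  identification with probability at least $\alpha-\delta$, whatever happened
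  before it. The expected number of rounds is therefore at most
  $1/(\alpha-\delta)$.
\end{proof}

\begin{thm}
  \label{equiv}
  For each $n$ let $\mathcal{P}_n$ be a set of $(1/poly(n))$-varied sources. The
  following are equivalent.
  \begin{enumerate}
    \item There are PPCFGs and initial settings, constructible in time $poly(n)$,
      on which the TLA identifies every $P \in \mathcal{P}_n$ within $poly(n)$
      sentences with probability $1-o(1)$.
    \item A statistical learner with running time $poly(n)$ and tolerance
      $1/poly(n)$ identifies every $P \in \mathcal{P}_n$ with probability
      $1-o(1)$.
  \end{enumerate}
\end{thm}

\begin{proof}
  Theorem \ref{universal}(a) with $\delta=1/n$ shows that 2 implies 1. For the
  converse, simulate $T$ steps of the TLA as follows. At the setting $p$, choose
  a random adjacent $p'$, and query $P(L(\Gamma_{p'}) \setminus L(\Gamma_p))$
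  with tolerance $1/(nT)$. Move to $p'$ with probability equal to the answer,
  clipped to $[0,1]$. By (\ref{rate}), this process can be coupled with the TLA
  so that they disagree with probability at most $1/n$. Output the final grammar.
\end{proof}

Here are two consequences that do not mention statistical queries. The second
shows that the TLA can match a learner that uses unambiguous evidence in the
manner of \cite{fodor}.

\begin{cor}
  Given a PPCFG $\Delta$ and $\eta>0$, in time $poly(|\Delta|,1/\eta)$ one can
  construct:
  \begin{enumerate}
    \item a PPCFG on which the TLA has no local maxima for any $\eta$-varied
      source with positive margin in $\Delta$;
    \item if the CFG $G$ formed by all productions of $\Delta$ is unambiguous
      (counting repeated productions as distinct), and with a further factor
      $poly(1/\epsilon)$ in the time, a PPCFG on which the TLA identifies every
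      $\eta$-varied source of margin $\epsilon$, from every start, in expected
      time $poly(|\Delta|,1/\eta,1/\epsilon)$.
  \end{enumerate}
\end{cor}

\begin{proof}
  Let $\Delta$ have $n$ parameters. We apply Theorem \ref{universal}(b). For 1,
  let $A$ guess a setting at random, and take $\alpha=2^{-n}$ and
  $\delta=\alpha/2$.

  For 2, let $\tau=\epsilon/(3n)$. For each selectable production $\pi$, the
  learner queries $P(L(G) \setminus L(G-\pi))$, which is the probability that the
  unique derivation of a sentence uses $\pi$. It selects $\pi$ if the answer
  exceeds $\tau$, and fills the remaining parameters arbitrarily. Productions
  outside the target setting have probability zero and fail this test. Target
  productions that fail it have probability at most $2\tau$ each. The output
  language therefore has probability greater than $1-\epsilon$, and so equals
  $L(P)$. Take $\alpha=1$ and $\delta=1/2$.
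\end{proof}

\begin{obs}
  Some variety in the text is necessary. On a one-sentence language the TLA moves
  at most once. So from a given start it can identify at most $N+1$ of the $2^n$
  singleton languages used in \cite{andreas}, although $n$ statistical queries
  identify any of them.

  However, a randomized construction needs only that no single sentence be
  likely. Suppose sentences have length at most $\ell$ and probability at most
  $\beta$. Choose $a_0$ and $a_{i,c}$ ($i \leq \ell$, $c \in \Sigma$)
  independently and uniformly modulo 4. Redefine $K_j$ as the set of strings $s$
  with $a_0+\sum_{i \leq \min(|s|,\ell)} a_{i,s_i} \equiv j$. These sets have
  automata with $O(\ell)$ states, and distinct sentences are placed pairwise
  independently. Thus $P(K_j)$ has mean $1/4$ and variance at most $3\beta/16$.
  By Chebyshev's inequality, $P$ is $(1/8)$-varied with probability at least
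  $1-48\beta$. So if the grammar may be constructed at random, Theorem
  \ref{equiv} holds whenever $\ell=poly(n)$ and $\beta=o(1)$.
\end{obs}

\begin{obs}
  The proof uses context-freeness only through Proposition \ref{compile}, unions,
  and intersections with the $K_j$. For sentences of polynomial length it applies
  equally when languages are described by Boolean circuits. Triggering on
  arbitrary efficiently parsable parameter systems is therefore equivalent to
  efficient statistical query learning with arbitrary efficiently computable
  predicates.
\end{obs}

\section{Generic hardness results for triggering}

Since triggering is statistical, it inherits Kearns's obstacle \cite{kearns}. We
include the short argument because it applies to every parameter system. For
nonzero $a \in \mathbb{F}_2^n$, let $P_a$ be uniform on
\[ L_a = \{\, u\,\#^j : u \in \{0,1\}^n,\ \langle a,u \rangle = 0,\
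   0 \leq j \leq 3 \,\}. \]
These sources are $(1/4)$-varied. Each $L_a$ has an automaton with $O(n)$ states
computable from $a$, so the languages all lie in one PPCFG of polynomial size.
Gaussian elimination recovers $a$ from $2n$ sentences with probability at least
$1-2^{-n}$.

\begin{thm}
  \label{parity}
  Let $K=2^n-1$. For any assignment of languages to settings and any initial
  setting, the probability that the TLA identifies $P_a$ within $T$ sentences,
  averaged over $a$, is at most $T/\sqrt{K}+1/K$.
\end{thm}

\begin{proof}
  Let $P_0$ be uniform on all the strings $u\,\#^j$. For any set $Z$,
  \[ P_a(Z)-P_0(Z) = \E_{P_0}\big[\mathbf{1}_Z \cdot
     (-1)^{\langle a,u \rangle}\big]. \]
  By Bessel's inequality the squares of these numbers sum to at most 1. Their
  mean absolute value is therefore at most $1/\sqrt{K}$. Couple the run on each
  $P_a$ with the run on $P_0$, using the same proposed flips. By (\ref{rate}),
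  the probability that they first disagree at a given step, averaged over $a$, is
  at most $1/\sqrt{K}$. The last setting of the run on $P_0$ generates $L_a$ for
  at most one $a$.
\end{proof}

\section{Generic hardness results for reward--penalty learning}

We now show that for the reward--penalty learner every large class is hard. Write
settings as vectors in $\{-1,1\}^N$, and put $m=2w-\mathbf{1}$. Then $m_0=0$, and
the setting $x_h$ drawn at step $h$ has independent coordinates with mean vector
$m_{h-1}$. With $\xi_h=x_h-m_{h-1}$ and $\lambda=1-2\gamma \in (0,1)$, the update
is
\begin{equation}
  \label{update}
  m_h = \begin{cases}
    m_{h-1}+\gamma\xi_h & \text{after a reward,} \\
    \lambda m_{h-1}-\gamma\xi_h & \text{after a penalty.}
  \end{cases}
\end{equation}
We let the choice between the two cases depend arbitrarily on the past and on
$x_h$. This covers every grammar and every text.

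If the feedback were fixed in advance, every $x_h$ would be uniform. The teacher
gains only by choosing which draws to penalize. But each penalty also shrinks
what has been gained so far. We will show that the lasting effects of all the
penalties form a convergent series, with a bound independent of $\gamma$ and $N$.

Extend any function $g$ on $\{-1,1\}^N$ multilinearly to the cube $[-1,1]^N$.
Then $g(z)$ is the mean of $g$ under the product distribution $\pi_z$ with mean
vector $z$. The next proposition bounds how much a penalty can help and how much
a reward can hurt. Its proof follows the two-point method for hypercontractive
and reverse hypercontractive inequalities \cite{bonami,borell,mos}.

\begin{prop}
  \label{tails}
  Let $0<\mu<1$ and $g:\{-1,1\}^N \rightarrow [\mu,1]$. Let $x \sim \pi_m$,
  $\xi=x-m$, $0 \leq \rho<1$ and $z=\rho m$. Suppose $0<\kappa \leq 1/64$ and $0
  \leq \beta \leq \kappa\sqrt{1-\rho^2}$.
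  \begin{enumerate}
    \item[(i)] If $z-\beta\xi$ lies in the cube for all $x$, then
      $\Pr[g(z-\beta\xi)>\mu^{-\kappa/4}g(z)] \leq \mu^{1/256}$.
    \item[(ii)] If $z+\beta\xi$ lies in the cube for all $x$, then
      $\Pr[g(z+\beta\xi)<\mu^{\kappa/4}g(z)] \leq \mu^{1/256}$.
  \end{enumerate}
\end{prop}

\begin{proof}
  Put $q=1/(32\kappa) \geq 2$ and $\theta=\kappa/8$. For positive $f$ and real $v
  \neq 0$, write $\|f\|_v=(\E f^v)^{1/v}$. We claim that, under the respective
  hypotheses, every positive $g$ satisfies
  \begin{equation}
    \label{hyper}
    \|g(z-\beta\xi)\|_q \leq \|g\|_{1/(1-\theta)}, \qquad
    \|g(z+\beta\xi)\|_{-q} \geq \|g\|_{1/(1+\theta)}.
  \end{equation}
  The norms on the left are over $x \sim \pi_m$, and those on the right are over
  $\pi_z$.

  {\it One coordinate.} By symmetry assume $0 \leq z \leq m$. Scale $g$ so that
  $g(y)=1+a(y-z)$. Positivity at $y=\pm 1$ gives $-1/(1-z)<a<1$. Since $-2 \leq
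  \xi \leq 1-z$, we get $a\xi \geq -2$ for either sign of $a$. Put $u=\beta a\xi$
  and $d=a(1-z^2)$. Both $1-\rho^2$ and $1-m^2$ are at most $1-z^2$, so
  \[ u \geq -2\kappa, \qquad \E u=0, \qquad
     \E u^2=\beta^2a^2(1-m^2) \leq \kappa^2d^2. \]
  In case (i) we have $1-u>0$ and $-qu \leq 1/16$, whence
  \[ (1-u)^q \leq e^{-qu} \leq 1-qu+q^2u^2. \]
  In case (ii), Taylor's theorem gives $(1+u)^{-q} \leq 1-qu+q^2u^2$, because
  \[ \tfrac12 q(q+1)(1-2\kappa)^{-q-2} \leq \tfrac34 q^2(1-4\kappa q)^{-1}
     \leq q^2. \]
  In both cases the expectation is at most $\exp(q^2\kappa^2d^2)$. As
  $q\kappa^2=\theta/4$,
  \begin{equation}
    \label{left}
    \ln\|1-u\|_q \leq \theta d^2/4 \ \text{ in (i)}, \qquad
    \ln\|1+u\|_{-q} \geq -\theta d^2/4 \ \text{ in (ii)}.
  \end{equation}

  The distribution $\nu=g\,\pi_z$ has mean $z+d$, so its total variation distance
  from $\pi_z$ is $|d|/2$. We have $\ln\|g\|_v=(1-1/v)D_v$, where
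  $D_v=(v-1)^{-1}\ln\E g^v$ is the R\'enyi divergence of $\nu$ from $\pi_z$. This
  divergence is nondecreasing in $v$. So for $v \geq 1/2$,
  \[ D_v \geq D_{1/2} = -\ln(\E\sqrt{g})^2 \geq 1-(\E\sqrt{g})^2 \geq d^2/4, \]
  where the last step is Cauchy--Schwarz applied to
  $|d|=\E\,|\sqrt{g}-1|(\sqrt{g}+1)$. Taking $1-1/v=\pm\theta$ and comparing with
  (\ref{left}) proves (\ref{hyper}) for $N=1$.

  {\it Many coordinates.} Let primes denote the last $N-1$ coordinates. In case
  (i) put $v=1/(1-\theta)$ and $f(y,x')=g(y,z'-\beta\xi')$, which is positive,
  and let $y \sim \pi_{z_1}$. Then
  \[ \|g(z-\beta\xi)\|_q \leq \big\|\,\|f\|_{v;\,y}\big\|_{q;\,x'}
     \leq \big\|\,\|f\|_{q;\,x'}\big\|_{v;\,y} \leq \|g\|_v. \]
  The three steps are the case $N=1$, Minkowski's inequality with exponent $q/v
  \geq 1$, and induction. In case (ii) use $z'+\beta\xi'$, the exponent $-q$ and
  $v=1/(1+\theta)$. All three steps reverse, the middle one by the reverse
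  Minkowski inequality with exponent $-q/v<0$. This proves (\ref{hyper}).

  {\it Tails.} Since $\mu \leq g \leq 1$,
  \[ \|g\|_{1/(1-\theta)} \leq g(z)^{1-\theta} \leq \mu^{-\theta}g(z), \qquad
     \|g\|_{1/(1+\theta)} \geq g(z)^{1+\theta} \geq \mu^{\theta}g(z). \]
  By (\ref{hyper}) and Markov's inequality, each of the two probabilities is at
  most $\mu^{(\kappa/4-\theta)q}=\mu^{1/256}$.
\end{proof}

\begin{thm}
  \label{variational}
  Let $S$ be a set containing a fraction $\mu$ of the $2^N$ settings. For every
  $N$, every $\gamma \in (0,1/2)$ and every rule for choosing rewards and
  penalties,
  \[ \Pr[\,x_h \in S \text{ for some } h \leq T\,] \leq 4\,T^3\mu^{1/256}. \]
\end{thm}

\begin{proof}
  Assume $0<\mu<1$. Let $g$ equal 1 on $S$ and $\mu$ elsewhere, so that $g(0)
  \leq 2\mu$. Fix $0 \leq t<T$. Since $\Pr[x_{t+1} \in S] \leq \E g(m_t)$, it is
  enough to bound this expectation.

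  {\it The series.} For $j \geq 1$ put
  $\kappa_j=\sqrt{1-\lambda^j}-\sqrt{1-\lambda^{j-1}}$. Then $\sum_j \kappa_j=1$,
  and
  \begin{equation}
    \label{kappa}
    \gamma\lambda^{j-1}
    = \tfrac12\kappa_j\Big(\sqrt{1-\lambda^j}+\sqrt{1-\lambda^{j-1}}\Big)
    \leq \kappa_j\sqrt{1-\lambda^{2j}}.
  \end{equation}
  Call $j \geq 1$ {\it heavy} if $\kappa_j>1/64$, and {\it light} otherwise. At
  most 63 indices are heavy.

  Number the penalties in steps $1,\dots,t$ backwards, so that the last has index
  1. The {\it pattern} of a run records the total number $F$ of these penalties
  and the times of those with heavy indices. There are at most $(t+1)^{64}$
  patterns.

  {\it Discounting future penalties.} Fix a number $F \in \{0,\dots,t\}$. Just
  before step $h$, let $j$ be $F$ minus the number of penalties so far. If $j
  \geq 0$, put $z=\lambda^j m_{h-1}$. By (\ref{update}), a reward changes $z$ to
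  $z+\gamma\lambda^j\xi_h$. If $j \geq 1$, a penalty changes it to
  $z-\gamma\lambda^{j-1}\xi_h$. Both points lie in the cube for every $x_h$.
  Define
  \[ R^+=\frac{g(z+\gamma\lambda^j\xi_h)}{g(z)}, \qquad
     R^-=\frac{g(z-\gamma\lambda^{j-1}\xi_h)}{g(z)}. \]
  By multilinearity, each ratio has conditional mean 1 given the past. Initially
  $z=0$, and if the run has exactly $F$ penalties then $z=m_t$ after step $t$.

  Call the step {\it bad for $F$} if $j$ is light and either
  $R^->\mu^{-\kappa_j/4}$ or $R^+<\mu^{\kappa_j/4}$. By (\ref{kappa}),
  Proposition \ref{tails} applies with $\rho=\lambda^j$. So a step is bad for $F$
  with probability at most $2\mu^{1/256}$. Let $\mathcal{B}$ be the event that
  some step up to $t$ is bad for some $F$. Then
  \[ \Pr[\mathcal{B}] \leq 2(t+1)^2\mu^{1/256}. \]
  At a step with light $j$ that is not bad, we have
  \begin{equation}
    \label{compare}
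    \mu^{\kappa_j/2}R^- \leq R^+.
  \end{equation}

  {\it A supermartingale.} Now fix a pattern, with total $F$. Call a step {\it
  forced} if $j=0$ or $j$ is heavy. At a forced step the pattern prescribes the
  feedback before $x_h$ is drawn: a penalty if $j$ is heavy and $h$ is the time
  recorded for $j$, and a reward otherwise.

  Let $W_0=g(0)$. If step $h$ is bad for $F$, or is forced and receives feedback
  other than that prescribed, set $W$ to zero from then on. Otherwise put
  \[ W_h = \begin{cases}
       W_{h-1}\,R^+ & \text{after a reward,} \\
       W_{h-1}\,\mu^{\kappa_j/2}R^- & \text{after a penalty.}
     \end{cases} \]
  At a forced step, $W_h$ is at most $W_{h-1}$ times the ratio for the prescribed
  feedback. At any other step, (\ref{compare}) gives $W_h \leq W_{h-1}R^+$,
  whichever feedback is chosen. Hence $W$ is a nonnegative supermartingale, and
  $\E W_t \leq 2\mu$.

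  On a run that has this pattern and lies outside $\mathcal{B}$, the process $W$
  is never set to zero. The ratios telescope and each index $j$ is penalized at
  most once, so $W_t \geq \mu^{1/2}g(m_t)$. Such runs therefore contribute at
  most $2\mu^{1/2}$ to $\E g(m_t)$.

  {\it Summing.} Adding over patterns, and using $g \leq 1$ on $\mathcal{B}$, we
  obtain
  \[ \E g(m_t) \leq 2(t+1)^{64}\mu^{1/2}+2(t+1)^2\mu^{1/256}. \]
  So the probability in the theorem is at most
  $2T^{65}\mu^{1/2}+2T^3\mu^{1/256}$. The theorem is trivial unless $T \leq
  \mu^{-1/768}$, and in that range the first term is at most the second.
\end{proof}

\begin{cor}
  Take any $K$ distinct languages, any text for each, and any assignment of
  languages to the settings of any number of parameters. For a uniformly chosen
  target, the probability that the reward--penalty learner draws a setting that
  generates it within $T$ sentences is at most $4T^3K^{-1/256}$.
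\end{cor}

\begin{proof}
  The sets of correct settings are disjoint, so their densities average at most
  $1/K$. Apply Theorem \ref{variational} and the concavity of $\mu^{1/256}$.
\end{proof}

The same proof covers approximate learning, provided no setting counts as a
success for two targets. The bound also applies to very easy classes. For $a \in
\{0,1\}^n$, take the uniform source on the sentences $0^i\,1\,a_i\,\#^j$ with $1
\leq i \leq n$ and $0 \leq j \leq 3$. Each sentence announces one bit of $a$, and
by Theorem \ref{universal} triggering learns these $2^n$ languages in polynomial
time. The reward--penalty learner needs $2^{\Omega(n)}$ sentences however they
are parameterized.

We have not tried to optimize the exponents, and the bound is an asymptotic one.
Its proof depends on the contraction that accompanies a penalty. It does not
cover variants that batch their updates, or the {\it reward-only} learner, which
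leaves its weights unchanged after a failure.

\begin{op}
  Does Theorem \ref{equiv} hold with the reward-only learner in place of the TLA?
\end{op}

\section{Conclusion}

Once the parameters may be chosen freely, the two classical procedures separate
sharply. On varied text, triggering learns exactly what can be learned
efficiently from context-free statistics, and local maxima other than superset
traps can be designed away. Reward--penalty learning stays within a polynomial of
blind search on every parameter space.

The grammars we construct are not proposals about human syntax, since most of
their parameters hold the state of a computation. But nothing in the formal
framework excludes them. An argument that triggering is too weak for a
statistically learnable class must therefore rest on a substantive restriction on
what a parameter can be. No restriction of that kind, and no discovery about the
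true parameters, can make reward--penalty learning scale to exponentially many
languages.

\end{document}
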